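\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Pclass}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\NPPP}{\NP^{\PP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\problembox}[3]{%
  \begin{center}\small
  \begin{tabularx}{0.92\textwidth}{@{}lX@{}}
  \toprule
  \multicolumn{2}{c}{\textsc{#1}}\\
  \midrule
  \textbf{Given:} & #2\\[1mm]
  \textbf{Question:} & #3\\
  \bottomrule
  \end{tabularx}
  \end{center}}

\title{A Short Proof That Control by Adding Players to Weighted Voting Games
Is $\NPPP$-Complete for the Shapley--Shubik and the Probabilistic
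Penrose--Banzhaf Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted voting games model committees whose members have unequal numbers of
votes. In control by adding players, one asks whether admitting some players
from a given list, with the quota unchanged, can increase, decrease,
nonincrease, nondecrease, or maintain the power of a distinguished player.
Kaczmarek and Rothe proved all five problems $\NPPP$-complete, both for the
Shapley--Shubik index and for the probabilistic Penrose--Banzhaf index, using
seven reductions from three source problems. We prove all ten results with one
short construction. It makes the change in power have the same sign as a
prescribed signed counting function of the set of added players. The
construction is the same for both indices, and the proof needs no estimates of
their values.
\end{abstract}

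\section{Introduction}

In a weighted voting game (WVG), a proposal passes when the total weight of its
supporters reaches a quota. Councils of states and meetings of shareholders are
the usual examples; see the book by Chalkiadakis \emph{et al.}~\cite{CEW}.
Weight is a poor guide to influence in such a game, so influence is measured by
power indices. Two standard ones are the \emph{Shapley--Shubik
index}~\cite{SS} and the \emph{probabilistic Penrose--Banzhaf index} of Dubey
and Shapley~\cite{DS}. Both are $\#\Pclass$-hard to compute~\cite{DP,PK}, and
for both, comparing a player's power in two games is $\PP$-complete~\cite{FH}.

A player's power can be altered by altering the game. Aziz \emph{et
al.}~\cite{ABEP} and Rey and Rothe~\cite{RR14} studied merging and splitting
players, and Zuckerman \emph{et al.}~\cite{ZFBE} studied changes of the quota.
Rey and Rothe~\cite{RR18} introduced control by adding or deleting players. For
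adding players they considered five goals for each of the two indices, and they
placed the resulting ten problems between $\PP$-hardness and membership
in~$\NPPP$. Kaczmarek and Rothe~\cite{KR24} proved that all ten are
$\NPPP$-complete. They later extended their method to three goals of control by
deleting players, for the probabilistic Penrose--Banzhaf index~\cite{KR25}.

To our knowledge, the proof in~\cite{KR24} is the only earlier proof of this
completeness theorem. It consists of seven reductions from three variants of
satisfiability, the largest with more than twenty groups of players. It has to
overcome two obstacles. First, adding players changes the normalization of the
index, and hence the contribution of every coalition that was counted before.
Second, the reduction must account for every set of players that could be
added, including the sets that encode no truth assignment. In~\cite{KR24},
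both are handled by choosing numbers of coalitions to suit the goal and the
index.

We give a proof in which each obstacle is removed by one identity. For the
first, we start from a family of coalitions that is indifferent to the new
players, so that its total contribution to the index never changes. We perturb
this family by inserting and removing coalitions of a single size. The change
in power is then a positive multiple of a signed count. For the second, we use
inclusion--exclusion to prescribe that count on all sets of new players
simultaneously. The five goals then differ only in the sign that they ask for.

Several ingredients are borrowed. Writing equations into the digits of
subset-sum weights goes back to Karp~\cite{Karp}. Counting subset sums by a
player of weight one, and keeping coalition sizes equal for the Shapley--Shubik
index, are techniques from~\cite{PK,DP,FH} that are also used in~\cite{KR24}.
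As in~\cite{KR24}, the added players choose the existentially quantified
variables of a majority problem. Signed counts are the gap functions of Fenner
\emph{et al.}~\cite{FFK}, our inclusion--exclusion step is M\"obius inversion
on subsets~\cite{Rota}, and guessing a count in order to turn a threshold into
an equality is an idea found in the work of Tor\'an~\cite{Toran}. Our
contribution is the way in which Lemma~\ref{lem:sign} combines these
ingredients. The only hardness result that we assume is the
$\NPPP$-completeness of \textsc{E-MajSAT}~\cite{LGM}.

Section~\ref{sec:prelim} defines the games, the indices, and the problems.
Section~\ref{sec:tools} gives the construction in two lemmas, and
Section~\ref{sec:hardness} derives the theorem from them.

\section{Preliminaries}
\label{sec:prelim}

\begin{definition}
A \emph{weighted voting game} $\G$ consists of a finite set $N$ of players, a
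nonnegative integer \emph{weight} $w_i$ for each $i\in N$, and a positive
integer \emph{quota}~$q$. The weight of a \emph{coalition} $K\subseteq N$ is
$w_K=\sum_{i\in K}w_i$. A player $p$ is \emph{pivotal} for
$K\subseteq N\setminus\{p\}$ if $w_K<q\le w_K+w_p$.
\end{definition}

Weights and quotas are written in binary. It is convenient to let $n$ count the
players \emph{other than} the one whose power is measured.

\begin{definition}
Let $p$ be a player of $\G$ and let $n=|N|-1$. The \emph{probabilistic
Penrose--Banzhaf index} $\beta$ and the \emph{Shapley--Shubik index} $\varphi$
are given, for $\gamma\in\{\beta,\varphi\}$, by
\begin{equation}\label{eq:index}
\gamma(\G,p)=\sum_{K:\ p\text{ is pivotal for }K} a_\gamma(n,|K|),
\end{equation}
where $a_\beta(n,j)=2^{-n}$ and $a_\varphi(n,j)=j!\,(n-j)!/(n+1)!$ for
$0\le j\le n$.
\end{definition}

For either choice of $a=a_\gamma$ and all $0\le j\le n$, we have
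\begin{equation}\label{eq:pascal}
a(n,j)>0
\qquad\text{and}\qquad
a(n,j)=a(n+1,j)+a(n+1,j+1).
\end{equation}
For $\varphi$, the equality holds because
$j!\,(n+1-j)!+(j+1)!\,(n-j)!=(n+2)\,j!\,(n-j)!$. It follows that for every
finite set~$X$,
\begin{equation}\label{eq:null}
\sum_{T\subseteq X}a(n+|X|,\,j+|T|)=a(n,j).
\end{equation}
Indeed, pairing $T$ with $T\cup\{i\}$ and applying~\eqref{eq:pascal} eliminates
one element $i$ of $X$ at a time. This is the identity behind the familiar fact
that players of weight zero do not affect the power of the others
(cf.~\cite{RR14}).

We use the standard classes $\NP$, $\PP$, and $\#\Pclass$, and the fact that a
$\PP$ oracle suffices to evaluate any $\#\Pclass$ function in polynomial
time~\cite{BBS}. The class $\NPPP$ is $\NP$ with a $\PP$ oracle. Hardness refers
to polynomial-time many-one reductions. Littman \emph{et al.}~\cite{LGM} proved
that the following problem is $\NPPP$-complete.

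\problembox{E-MajSAT}
{A boolean formula $\psi(x,y)$ in variables $x=(x_1,\dots,x_\ell)$ and
$y=(y_1,\dots,y_m)$.}
{Does some $x\in\{0,1\}^\ell$ make $\psi(x,y)$ true for more than $2^{m-1}$ of
the strings $y\in\{0,1\}^m$?}

For a set $X$ of new weighted players, $\G_{\cup X}$ denotes the game with
player set $N\cup X$ and the same quota as~$\G$. The control problems
of~\cite{RR18,KR24} are as follows.

\problembox{Control-by-Adding-Players-to-Increase-$\gamma$}
{A WVG $\G$, a player $p$ of $\G$, a set $M$ of further players with their
weights, and a limit $k$ with $1\le k\le|M|$.}
{Does some $X\subseteq M$ with $1\le|X|\le k$ satisfy
$\gamma(\G_{\cup X},p)>\gamma(\G,p)$?}

The goals \textsc{Decrease}, \textsc{Nonincrease}, \textsc{Nondecrease}, and
\textsc{Maintain} have $<$, $\le$, $\ge$, and $=$, respectively, in place
of~$>$. As in~\cite{KR24}, the last three goals require $X\neq\emptyset$. For
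the two strict goals this requirement makes no difference.

\section{Transforming Boolean Circuits to Weighted Voting Games}
\label{sec:tools}

We identify subsets with their characteristic vectors, so that a boolean
circuit with a nonempty set $V$ of inputs accepts a family of subsets of~$V$.
Our first lemma is a version of the standard reduction to subset sum that keeps
track of the sizes of the solutions.

\begin{lemma}\label{lem:weights}
Given a circuit accepting a family $\F\subseteq 2^V$, one can compute in
polynomial time a set $A$ disjoint from~$V$, positive integer weights on
$V\cup A$, and positive integers $Q$ and $s$ with $|A|=2s$ such that
\begin{enumerate}
\item[(a)] $K\mapsto K\cap V$ is a bijection from
$\{K\subseteq V\cup A: w_K=Q\}$ onto~$\F$, and
\item[(b)] every $K\subseteq V\cup A$ with $w_K=Q$ satisfies $|K\cap A|=s$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that the circuit consists of $g$ binary NAND gates, that one of
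them is the output, and, after adding unused gates, that every input feeds some
gate. Let $A$ contain four elements $z_j,\bar z_j,u_j,\bar u_j$ for each
gate~$j$, and put $s=2g$. Regard the elements of $V\cup A$ as $0/1$ variables
that indicate membership in a set~$K$.

Let $\alpha_j$ and $\alpha'_j$ be the variables feeding gate~$j$, where an input
is represented by itself and a gate $i$ by~$z_i$. Impose the equations
\[
\alpha_j+\alpha'_j+2z_j+u_j=3,\qquad z_j+\bar z_j=1,\qquad u_j+\bar u_j=1
\]
for every gate~$j$, and the equation $z_j=1$ for the output gate. For
$\alpha_j+\alpha'_j=0,1,2$, the first equation forces
$(z_j,u_j)=(1,1),(1,0),(0,1)$, respectively. Thus $z_j$ is the NAND of
$\alpha_j$ and~$\alpha'_j$. Going through the gates in order, we see that a
subset of $V$ extends to exactly one solution if it belongs to~$\F$, and to none
otherwise. Every solution contains exactly two of the four elements of each
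gate, and hence $s$ elements of~$A$.

Write the equations as $\sum_v c_{e,v}\,v=d_e$ for $e=0,\dots,3g$, and set
\[
w_v=\sum_e c_{e,v}\,10^e,\qquad Q=\sum_e d_e\,10^e.
\]
All weights are positive, since every variable occurs in some equation. For any
$K$, each left-hand side has a value in $\{0,\dots,5\}$, so these values are the
decimal digits of~$w_K$. Hence $w_K=Q$ if and only if $K$ solves all equations.
\end{proof}

The second lemma lets us prescribe, for every set of new players, whether adding
it raises, lowers, or preserves the power of~$p$.

\begin{lemma}\label{lem:sign}
Let $M=\{1,\dots,k\}$ with $k\ge1$. Suppose we are given a circuit computing a
function $\sigma\colon 2^M\times\{0,1\}^m\to\{-1,0,1\}$ such that
\[
h(X)=\sum_{y\in\{0,1\}^m}\sigma(X,y)
\]
satisfies $h(\emptyset)=0$. Then one can compute in polynomial time a WVG $\G$,
a player $p$ of~$\G$, and weights for the new players in~$M$, with all weights
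positive, such that for both $\gamma\in\{\beta,\varphi\}$ and all
$X\subseteq M$,
\[
\operatorname{sgn}\bigl(\gamma(\G_{\cup X},p)-\gamma(\G,p)\bigr)
=\operatorname{sgn}h(X).
\]
\end{lemma}

\begin{proof}
\emph{Inclusion--exclusion.}
Let $r=2k+m$, and read a string $b\in\{0,1\}^r$ as a triple $(T,Z,y)$ with
$T,Z\subseteq M$ and $y\in\{0,1\}^m$. Define
\[
\tau(T,Z,y)=
\begin{cases}
(-1)^{|T\setminus Z|}\,\sigma(Z,y)&\text{if }Z\subseteq T,\\
0&\text{otherwise.}
\end{cases}
\]
For every $X\subseteq M$, we have
\begin{equation}\label{eq:moebius}
\sum_{(T,Z,y):\ T\subseteq X}\tau(T,Z,y)
=\sum_{Z\subseteq X}h(Z)\sum_{T:\ Z\subseteq T\subseteq X}(-1)^{|T\setminus Z|}
=h(X),
\end{equation}
because the inner sum is $1$ for $Z=X$ and $0$ otherwise.

\smallskip
\emph{The game.}
Let $V=\{1,\dots,r\}\cup\{\bar1,\dots,\bar r\}\cup\{e_{1},e_{-1}\}$, so that
$M\subseteq V$. Encode each $b=(T,Z,y)$ with $\tau(b)\ne0$ by the set
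\[
S_b=\{i: b_i=1\}\cup\{\bar\imath: b_i=0\}\cup\{e_{\tau(b)}\}.
\]
These sets are distinct, they all have size $r+1$, and $S_b\cap M=T$. Define
\[
\B=\{S\subseteq V: e_{-1}\in S\},\qquad
\F=\bigl(\B\cup\{S_b:\tau(b)=1\}\bigr)\setminus\{S_b:\tau(b)=-1\}.
\]
Note that each inserted set lies outside $\B$ and each removed set lies
in~$\B$. To decide whether $S\in\F$, it suffices to read $b$ from
$S\cap\{1,\dots,r\}$, evaluate $\tau(b)$, compare $S$ with $S_b$ if
$\tau(b)\neq0$, and test whether $e_{-1}\in S$. So a circuit accepting $\F$ can
be built in polynomial time.

Apply Lemma~\ref{lem:weights} to this circuit to obtain $A$, $s$, $Q$, and the
weights on $V\cup A$. Let $\G$ have the players $(V\setminus M)\cup A$ and one
more player $p$ of weight~$1$, and let its quota be $Q+1$. The number of players
other than $p$ is $n=2s+2r+2-k\ge s+r+1$.

\smallskip
\emph{The power of $p$.}
Fix $X\subseteq M$ and let $a=a_\gamma$. In $\G_{\cup X}$, player $p$ is pivotal
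exactly for the coalitions of weight $Q$ not containing~$p$. By
Lemma~\ref{lem:weights}, these correspond bijectively to the sets $S\in\F$ with
$S\cap M\subseteq X$, and the coalition corresponding to $S$ has size $s+|S|$.
We sum first over $\B$ and then correct for the inserted and removed sets. A set
$S\in\B$ with $S\cap M\subseteq X$ is uniquely of the form $U\cup T$, where
$e_{-1}\in U\subseteq V\setminus M$ and $T\subseteq X$. With $U$ ranging over
these sets, we obtain
\begin{align*}
\gamma(\G_{\cup X},p)
&=\sum_{U}\sum_{T\subseteq X}a(n+|X|,\,s+|U|+|T|)
 +a(n+|X|,\,s+r+1)\sum_{(T,Z,y):\ T\subseteq X}\tau(T,Z,y)\\
&=\sum_{U}a(n,\,s+|U|)+a(n+|X|,\,s+r+1)\cdot h(X),
\end{align*}
by~\eqref{eq:null} and~\eqref{eq:moebius}. The sum over $U$ in the last line
does not depend on~$X$. Taking $X=\emptyset$ shows that it equals
$\gamma(\G,p)$. Therefore
\[
\gamma(\G_{\cup X},p)-\gamma(\G,p)=a(n+|X|,\,s+r+1)\cdot h(X),
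\]
and the coefficient of $h(X)$ is positive by~\eqref{eq:pascal}.
\end{proof}

\section{\texorpdfstring{$\NPPP$}{NP\^{}PP}-Hardness of the Ten Control Problems}
\label{sec:hardness}

It remains to choose $\sigma$. One function and its negative cover all goals.

\begin{theorem}\label{thm:main}
For each $\gamma\in\{\beta,\varphi\}$, control by adding players is
$\NPPP$-complete for each of the goals \textsc{Increase}, \textsc{Decrease},
\textsc{Nonincrease}, \textsc{Nondecrease}, and \textsc{Maintain}. This holds
even if all weights are positive and $k=|M|$.
\end{theorem}

\begin{proof}
Membership was observed in~\cite{RR18}. In a game with $n+1$ players,
$2^n\beta(\G,p)$ counts the coalitions for which $p$ is pivotal, and
$(n+1)!\,\varphi(\G,p)$ counts the orderings of the players in which $p$ is
pivotal for its set of predecessors. Both are $\#\Pclass$ functions. So an $\NP$
machine with a $\PP$ oracle can guess $X$, compute the old and the new index
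exactly, and compare them.

For hardness, let $\psi(x,y)$ be an instance of \textsc{E-MajSAT}. Append to $y$
two variables that do not occur in~$\psi$. This does not change the answer, and
it ensures that both
\[
c(x)=|\{y\in\{0,1\}^m:\psi(x,y)\text{ is true}\}|
\qquad\text{and}\qquad H=2^{m-1}
\]
are even, where $m$ is the new length of~$y$. The question is whether $c(x)>H$
for some~$x$.

Let $k=\ell+m$ and $M=\{1,\dots,k\}$. Read each $X\subseteq M$ as a pair
$(x,t)\in\{0,1\}^\ell\times\{0,1\}^m$, and read $t$ and $y$ also as integers in
$\{0,\dots,2^m-1\}$. Put $\sigma(\emptyset,y)=0$, and for $X\neq\emptyset$ put
\[
\sigma(X,y)=[\,\psi(x,y)\,]-[\,y\le\max(t,H)\,],
\]
where $[\,\cdot\,]$ is $1$ for a true statement and $0$ for a false one. A
circuit for $\sigma$ can be built in polynomial time. Summing over $y$ gives
$h(\emptyset)=0$ and
\[
h(X)=c(x)-1-\max(t,H)\qquad\text{for }X\neq\emptyset.
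\]

If $\psi$ is a no-instance, then $c(x)\le H$ for all $x$, so $h(X)<0$ for every
nonempty~$X$.

If $\psi$ is a yes-instance, choose $x$ with $c(x)>H$. By parity,
$H+2\le c(x)\le 2^m$. Then $t=H$ gives $h(X)>0$, and $t=c(x)-1$ gives $h(X)=0$.
Both sets $X$ are nonempty, since $t>0$.

Now apply Lemma~\ref{lem:sign} to $\sigma$ and output $(\G,p,M,k)$. For a
no-instance, every admissible addition strictly lowers the power of~$p$. For a
yes-instance, one admissible addition raises it and another preserves it. This
is a reduction to the problems with the goals \textsc{Increase},
\textsc{Nondecrease}, and \textsc{Maintain}, for both indices. Applying
Lemma~\ref{lem:sign} to $-\sigma$ reverses all signs and gives a reduction for
the goals \textsc{Decrease} and \textsc{Nonincrease}.
\end{proof}

\begin{remark}
The reduction never evaluates a coefficient $a(n,j)$, and its analysis uses
only~\eqref{eq:pascal}. Hence the same instances prove $\NPPP$-hardness of the
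five problems for every index of the form~\eqref{eq:index} whose coefficients
satisfy~\eqref{eq:pascal}. This includes all semivalues~\cite{DNW} with strictly
positive coefficients.
\end{remark}

\section{Conclusions}

The ten completeness results of Kaczmarek and Rothe~\cite{KR24} follow from a
single fact: the sign of the change in a player's power can be made to follow
any signed count that is given by a circuit and vanishes on the empty set.
Neither the goal nor the choice between the two indices calls for a separate
construction.

Two related questions are not covered by our argument. The normalized
Penrose--Banzhaf index is not of the form~\eqref{eq:index}, since its denominator
depends on the pivotal coalitions of all players. In control by deleting
players, the controller may also remove players outside~$M$, and
Lemma~\ref{lem:sign} says nothing about such removals. A version of the lemma
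that accounts for them could simplify the results of~\cite{KR25} and extend them
to the remaining goals and to the Shapley--Shubik index.

\end{document}
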